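# DOUBLY ROBUST SHAPLEY DATA VALUATION FOR ARBITRARY LEARNERS, WITH MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley values computed from a recommendation log reward exposure as well as relevance. The SHADE method quantifies and removes this bias when the utility is linear in the labels, and it leaves retrained models open. We extend its bias theorem and its doubly robust correction to *every* learner, and then study how accurate any correction can be. For each learner, we bound the minimax error from above and below by a convex program and a modulus of continuity. A polynomial in the doubly robust values attains the upper bound. For analytic learners, including regularized logistic regression, polynomially many retrainings recover a provider's value at the optimal rate $(\delta\Delta+N^{-1/2})\ln N$, where $\delta$ and $\Delta$ are the two nuisance errors. For learners that are only stable, a bound proportional to $\delta\Delta$ is impossible. The minimax error is then logarithmic, and we find its leading constant.

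## 1 INTRODUCTION

Platforms use Data Shapley (Ghorbani & Zou, 2019) to decide which interactions to keep and what their providers earn. A log reveals a label only when the item was shown, so these values depend on the logging policy. Anonymous (2026) made the dependence exact for the KNN utility that averages the nearest labels. Their main result, Theorem 5.3, gives the rate at which credit moves toward heavily exposed points and the sign of each point's bias. It also shows that their method, SHADE, removes the bias by replacing labels with doubly robust values.

That argument needs the Shapley vector to be linear in the labels. Linearity fails for majority votes, for ridge regression scored by squared error, and for logistic regression. Appendix B of that paper accordingly leaves retraining-based valuation open. Retraining on corrected labels does not settle it. If a point has utility $-(y-1)^2$, replacing $y$ by an unbiased value $v$ changes the expected utility by $\operatorname{Var}y-\operatorname{Var}v$. Rarely shown points have the noisiest $v$, so the long tail is penalized again.

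Unbiasedness is also insufficient, because products of corrected values can have exponentially large variance. Our main tool addresses this. The variance of a multilinear polynomial in the doubly robust values has the same form, term by term, as the Bhattacharyya lower bound for estimators that know the propensities. Any such estimator can therefore be converted into a doubly robust one.

**Contributions.**

1. **Bias** (Theorem 1): all three parts of the SHADE theorem extend to arbitrary learners, and the correction has minimum variance at the true nuisances.
2. **Optimality** (Theorem 2): we bracket the finite-sample minimax error separately for each learner, with no regularity assumption on the learner.
3. **Rates** (Theorems 3 and 4): we give the optimal rate for analytic learners at polynomial cost, and a sharp logarithmic law for stable learners.

## 2 RELATED WORK

*Data valuation.* The closest work is Anonymous (2026), which builds on the KNN formula of Jia et al. (2019). It treats linear utilities and proves no minimax lower bounds. Multilinear extensions of games are due to Owen (1972). Work on games with random players or data takes the underlying distribution as known or samplable (Bachrach et al., 2011; Karmakar et al., 2024; Jia & Pei, 2026). Li et al. (2026) study missing features in feature attribution. Tamine et al. (2026) identify the scale $\ln N/N$ of Shapley values for smooth utilities. Dropping large coalitions goes back to Ghorbani & Zou (2019).

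*Doubly robust estimation.* The per-point value is that of Robins et al. (1994). Products of per-point corrections appear in higher-order influence functions (Robins et al., 2008), and Mao (2018) gives doubly robust U-statistics. Our series correction is in the spirit of iterated bias reduction (Koltchinskii & Zhilova, 2021).

*Minimax theory.* Balakrishnan et al. (2023) and Jin & Syrgkanis (2025) prove that product-form errors are optimal for integral and linear functionals. We use their structure-agnostic viewpoint and the random-sign priors of Robins et al. (2009). Our variance tools come from Bhattacharyya (1946) and Hoeffding (1948). Comparing them coordinate by coordinate was suggested by the channel comparisons of Makur & Polyanskiy (2018). Polyanskiy & Wu (2019) use convex bias–variance programs for linear functionals. Here the target is an arbitrary function of all $N$ labels.

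## 3 SETUP: RETRAINING GAMES UNDER SELECTIVE EXPOSURE

We condition on the features of $N\ge2$ candidates and on the queries. Point $j$ has label $y_j\sim\mathrm{Bern}(r_j)$ and exposure $e_j\sim\mathrm{Bern}(\pi_j)$, and all these variables are independent. The log records $e$ and $\ell=e\odot y$. An outcome model $\hat m\in[0,1]^N$ and a propensity model $\hat\pi\in[\varepsilon,1]^N$, with $\varepsilon>0$, are fitted on separate data and held fixed.

**Learners.** A *learner* is any real function $U(S,y)$ that depends on $y$ only through $y_S$. An example is the query score of a model retrained on $S$. Its Shapley values are

$$\Phi_i(y)=\frac1N\sum_{k=0}^{N-1}\mathbb E_{|S|=k,\ i\notin S}\big[U(S\cup i,y)-U(S,y)\big],$$

where $S$ is uniform. We identify $\Phi$ with its multilinear extension

$$\Phi(z)=\sum_{y\in\{0,1\}^N}\Phi(y)\prod_j z_j^{y_j}(1-z_j)^{1-y_j},\qquad z\in\mathbb R^N.$$

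The *oracle valuation* is $s^\star=\mathbb E\Phi(y)=\Phi(r)$, and the *naive valuation* is $\Phi(\ell)$. For the linear KNN utility, both agree with the definitions of Anonymous (2026).

**Notation.** The vector $z^{i\to x}$ is $z$ with coordinate $i$ set to $x$. We write $\partial_T=\prod_{j\in T}\partial_j$ and $H_N=\sum_{k\le N}1/k$. The variance of a vector is the sum of its coordinate variances, and *error* means root mean squared Euclidean error.

## 4 METHOD: MULTILINEAR CORRECTION

**Exact correction.** For positive weights $w$, define

$$v_j=\hat m_j+\frac{e_j(\ell_j-\hat m_j)}{w_j},\qquad b_j:=\mathbb Ev_j-r_j=(\hat m_j-r_j)\Big(1-\frac{\pi_j}{w_j}\Big).\tag{1}$$

SHADE uses $w=\hat\pi$. Our exact correction is $\Phi(v)$, a signed combination of games with binary labels. It reduces to SHADE when $\Phi$ is linear.

**Regularized correction.** Let the target $F$ be any linear image of $\Phi$, such as the whole vector or a list of provider totals. For a multilinear map $h$ and $p\in(0,1]^N$, put

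$$\mathcal V_p(h,z)=\sum_{T\ne\emptyset}\|\partial_Th(z)\|^2\prod_{j\in T}\frac{z_j(1-z_j)}{p_j}.$$

A scalar $p$ stands for a constant vector. With $B=\{z:\|z-\hat m\|_\infty\le\Delta\}$, consider the convex program

$$V(p)^2=\min_{h\text{ multilinear}}\ \max_{z\in B}\ \big\{\|h(z)-F(z)\|^2+\mathcal V_p(h,z)\big\}.\tag{2}$$

For $\Delta>0$ the objective is coercive, so a minimizer $h_p$ exists. The estimator is $h_p(v)$.

**Provider values.** A provider owns a set $G$ of $\gamma N$ points and has value $\Phi_G=\sum_{i\in G}\Phi_i$. Let $X_S$ be the multilinear extension of $\sum_{i\in S\cap G}[U(S,y)-U(S\setminus i,y)]$. A uniform $k$-set contains $i$ with probability $k/N$, so

$$\Phi_G=\sum_{k=1}^N\frac{f_k}{k},\qquad f_k=\mathbb E_{|S|=k}X_S.\tag{3}$$

Our explicit estimators treat each coalition size separately.

## 5 THEORY

Proofs appear in Appendix A. Call a learner *monotone* if it is nondecreasing in every label, strictly so on singletons. Call $i,j$ *interchangeable* if $U(S\cup i,y)=U(S\cup j,y)$ whenever $i,j\notin S$ and $y_i=y_j$.

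**Theorem 1 (Long-tail bias and its correction for every learner).** *For every learner,*

$$\mathbb E\Phi_i(\ell)-s_i^\star=-a_i(1-\pi_i)r_i+C_i,$$

*where $a_i=\partial_i\Phi_i(\pi\odot r)$ and $C_i=\Phi_i((\pi\odot r)^{i\to r_i})-\Phi_i(r)$ do not depend on $\pi_i$.*

*(a) The bias has slope $a_ir_i$ in $\pi_i$. For a monotone learner $a_i>0$, and naive valuation strictly reverses an interchangeable pair in expectation if and only if $(r_i-r_j)(\pi_ir_i-\pi_jr_j)<0$.*

*(b) Point $i$ is overvalued if and only if $a_i(1-\pi_i)r_i<C_i$. If its marginal contributions are nonincreasing in the other labels, then $C_i\ge0$.*

*(c) $\mathbb E\Phi(v)=\Phi(r+b)$. With $w=\hat\pi$, this equals $s^\star$ whenever each point has $\hat\pi_j=\pi_j$ or $\hat m_j=r_j$.*

*(d) Let $w=\pi$ and $\hat m=r\in(0,1)^N$. At this $r$, $\Phi(v)$ has the least variance among estimators that are unbiased for every relevance vector under the propensities $\pi$.*

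The linear KNN utility is monotone, satisfies the condition in (b), and makes adjacent ranks interchangeable. In that case $a_i$ and $C_i$ are the $a_\rho$ and $C_\rho$ of Anonymous (2026, Theorem 5.3). Parts (c) and (d) use only that $\Phi$ is a function of the labels, so they apply to any valuation rule. The same is true of Theorem 2 below.

**Assumption 1 (Nuisance accuracy).** For known $\Delta>0$ and $\delta\in[0,1]$, every $j$ satisfies $|r_j-\hat m_j|\le\Delta$ and $|\pi_j-\hat\pi_j|\le\delta\hat\pi_j$. Moreover $z_j(1-z_j)\ge\nu>0$ for all $z\in B$.

Let $\mathcal R(\Delta,\delta)$ be the minimax error for $F(r)$, over all estimators and all $(r,\pi)$ that obey the two accuracy bounds. Define

$$\omega(t)=\max\big\{\|F(z)-F(z')\|:\ z,z'\in B,\ \|z-z'\|_\infty\le t\Delta\big\}.$$

**Theorem 2 (Minimax error, learner by learner).** *Under Assumption 1, suppose $2\Delta\le\hat m_j\le1-2\Delta$ for all $j$, and put $\kappa=\max_j\Delta^2/(\hat m_j(1-\hat m_j))$. For every learner:*

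*(a) With $w=(1+\delta)\hat\pi$, the estimator $h_{3\hat\pi/4}(v)$ has error at most $V(\tfrac34\hat\pi)+\omega(2\delta)$.*

*(b) With $w=(1+\delta)(1+\kappa)\hat\pi$, the estimator $h_{\hat\pi}(v)$ has error at most $V(\hat\pi)+\omega(2\delta+\kappa)$.*

*(c) If the propensities are known to equal $p$, every estimator has error at least $V(p)$ at some $r\in B$. If $(1+\delta)\hat\pi_j\le1$ for all $j$, then*

$$\mathcal R(2\Delta,\delta)\ge\max\{V(\hat\pi),\tfrac12\omega(2\delta)\}.$$

*If also $\kappa\le2\delta$, the estimator in (b) has error at most $5\,\mathcal R(2\Delta,\delta)$.*

Whatever accuracy is possible with known propensities $\frac34\hat\pi$ is thus possible with estimated ones, up to the effect of moving $r$ by the product $2\delta\Delta$. Part (b) removes the factor $\frac34$. Its condition $\kappa\le2\delta$ holds when the two nuisance errors are small and comparable and $\hat m$ stays away from $0$ and $1$.

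**Explicit rates.** From now on $F=\Phi_G$. Following Bousquet & Elisseeff (2002), call a learner *$\beta$-stable* if

$$|U(S,y)-U(S\setminus i,y)|\le\beta/|S|\qquad\text{for all }i\in S.$$

Let $J=[1-1/\varepsilon,1/\varepsilon]$ and $0<c\le1$. Call a learner *$(\beta,c)$-analytic* if it accepts real labels in $J$, and each of these differences extends holomorphically to a neighborhood of

$$\{z+\zeta:\ z\in J^S,\ \zeta\in\mathbb C^S,\ \|\zeta\|_1\le c|S|\},$$

with modulus at most $\beta(1+|\zeta_i|)/|S|$ on that set. Logistic regression with ridge penalty $\lambda$ and features in the unit ball qualifies in every dimension, with $\beta=12/(\lambda\varepsilon)$ and $c=\min(1,\lambda/4)$ (Appendix A.6).

Our lower bounds hold already in the *reference case* $\hat m\equiv\frac12$, $\hat\pi\equiv\varepsilon\le\frac12$, $0<\gamma\le\frac12$.

**Theorem 3 (Analytic learners).** *Under Assumption 1, let $N\ge N_0(c,\varepsilon,\nu)$. For every $(\beta,c)$-analytic learner, an estimator using $N^{O_{c,\varepsilon}(1)}$ evaluations of $U$ has error at most*

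$$\frac{\beta H_N}{c}\Big(4\delta\Delta+\frac{12}{\sqrt{\nu\varepsilon N}}\Big).$$

*In the reference case, some $(\beta,c)$-analytic learner has*

$$\mathcal R(\Delta,\delta)\ge\frac{\gamma\varepsilon\beta H_N}{8}\max\Big\{\delta\Delta,\ \min\Big(\Delta,\frac1{6\sqrt{\varepsilon N}}\Big)\Big\}.$$

For fixed $c,\varepsilon,\nu,\gamma$ and $\Delta\ge N^{-1/2}$, the two bounds have the same order. Stability alone gives a different law.

**Theorem 4 (Stable learners).** *Under Assumption 1, put*

$$\Lambda=\max\Big\{3,\ \min\Big(N\Delta^2,\ \frac1\varepsilon+N\delta^2\Delta^2\Big)\Big\}.$$

*Every $\beta$-stable learner has*

$$\mathcal R(\Delta,\delta)\le\gamma\beta\ln(4\Lambda/\nu)+4\beta\sqrt\gamma.$$

*In the reference case, some $\beta$-stable learner has*

$$\mathcal R(\Delta,\delta)\ge\gamma\beta(\ln\Lambda-2\ln\ln\Lambda-C),$$

*where $C$ is an absolute constant.*

For fixed $\gamma$ and $\nu$, the worst-case error is therefore $(1+o(1))\gamma\beta\ln\Lambda$ as $\Lambda\to\infty$. Provider values lie within $\pm\gamma\beta H_N$. For fixed $\varepsilon$, the error is negligible on that scale *if and only if* $\delta\Delta\le N^{-1/2+o(1)}$. By comparison, naive valuation can err by $(2-o(1))\gamma\beta\ln N$, the whole range (Appendix A.5).

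## 6 CONCLUSION

Doubly robust per-point values suffice for arbitrary learners once the linear Shapley operator is replaced by a suitable nonlinear map. Analytic learners keep a product-form error, while stable learners in general do not.

The results assume binary labels, independent points, and nuisances fitted on separate data. The expectation identities for linear utilities need less. The lower bound in Theorem 2 doubles $\Delta$. The estimators of Theorems 1, 2 and 4 can take exponential time, and the exponent in Theorem 3 is large when $\varepsilon$ is small. We report no experiments.

## APPENDIX A: PROOFS

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound $\mathrm{KL}(\mathrm{Bern}(\frac12+\theta)\,\|\,\mathrm{Bern}(\frac12))\le4\theta^2$. We also use the Efron–Stein inequality in the following form: a function of independent inputs $v_j$ that is $L$-Lipschitz in each has variance at most $L^2\sum_j\operatorname{Var}v_j$.

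### A.1 Two lemmas

**Lemma A.1 (Variance comparison).**

*(i) If $h$ is multilinear and $v$ has independent coordinates with mean $z$, then $\mathbb Eh(v)=h(z)$ and*

$$\operatorname{Var}h(v)=\sum_{T\neq\emptyset}\|\partial_Th(z)\|^2\prod_{j\in T}\operatorname{Var}v_j.$$

*(ii) Let $g$ be a function of a log with propensities $p$ and relevances $z\in(0,1)^N$. Then $h(z)=\mathbb E_zg$ is multilinear and $\operatorname{Var}_zg\ge\mathcal V_p(h,z)$.*

*(iii) For $t=k/N$ and $z\in[0,1]^N$, $\ \mathcal V_t(f_k,z)\le\mathbb E_{|S|=k}\operatorname{Var}_{y\sim\mathrm{Bern}(z)}X_S(y)$.*

*Proof.* (i) Expand $h(v)=\sum_T\partial_Th(z)\prod_{j\in T}(v_j-z_j)$. The products are orthogonal, and they are centered for $T\ne\emptyset$.

(ii) The scores $\xi_j=e_j(y_j-z_j)/(z_j(1-z_j))$ are independent and centered, with variance $p_j/(z_j(1-z_j))$. The likelihood ratio of the log under $z+u$ against $z$ is $\prod_j(1+u_j\xi_j)$. Hence $h$ is multilinear and $\partial_Th(z)=\mathbb E_z[g\prod_{j\in T}\xi_j]$. Apply Bessel's inequality to the orthogonal products $\prod_{j\in T}\xi_j$.

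(iii) We have $\partial_TX_S=0$ unless $T\subseteq S$, which has probability at most $t^{|T|}$. Cauchy–Schwarz gives $(\partial_Tf_k)^2\le t^{|T|}\,\mathbb E_S(\partial_TX_S)^2$. Substitute this into $\mathcal V_t$ and apply (i) to $y$. ∎

In particular, suppose $z=\mathbb Ev\in B$ and $\operatorname{Var}v_j\le\varsigma\le\nu/t$ for all $j$. Then $\operatorname{Var}v_j\le(t\varsigma/\nu)\,z_j(1-z_j)/t$, and (i) gives

$$\operatorname{Var}f_k(v)\le\frac{t\varsigma}{\nu}\,\mathcal V_t(f_k,z).\tag{4}$$

**Lemma A.2 (Indistinguishable logs).** *Assume $(1+\delta)\hat\pi_j\le1$ for all $j$.*

*(i) If $z'-z=2\delta u$, and the four vectors $z\pm u$, $z'\pm u$ lie in $[0,1]^N$ within sup-distance $\Delta'$ of $\hat m$, then $\mathcal R(\Delta',\delta)\ge\frac12\|F(z)-F(z')\|$.*

*(ii) In the reference case, fix $u\in[-1,1]^N$ and put $\operatorname{gap}(\theta)=\frac12|F(\hat m+\theta u)-F(\hat m-\theta u)|$. For $0\le\theta\le\Delta$,*

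$$\mathcal R(\Delta,\delta)\ge\max\big\{\operatorname{gap}(\delta\Delta/2),\ (1-3\theta\sqrt{\varepsilon N})\operatorname{gap}(\theta)\big\}.$$

*Proof.* (i) Draw independent uniform signs $\chi_j$ and set $\pi_j=\hat\pi_j(1+\delta\chi_j)$. One prior takes $r_j=z_j+\chi_ju_j$, and the other takes $r_j=z_j'-\chi_ju_j$. Under both, the entries of the log are independent, with

$$\mathbb P(e_j=1)=\hat\pi_j,\qquad\mathbb P(\ell_j=1)=\hat\pi_j(z_j+z_j')/2.$$

An estimator therefore has the same mean $\mu$ under both priors. By multilinearity, the prior means of $F(r)$ are $F(z)$ and $F(z')$. Jensen's inequality bounds the worst-case error below by both $\|\mu-F(z)\|$ and $\|\mu-F(z')\|$.

(ii) The first bound is (i) with $z,z'=\hat m\mp\delta\Delta u/2$ and direction $\Delta u/2$. For the second, take $\pi=\hat\pi$ and $r^\pm=\hat m\pm\theta u$. By Pinsker, each law of the log is within $\theta\sqrt{2\varepsilon N}$ of the law at $\hat m$, so the two laws have $\mathrm{TV}\le3\theta\sqrt{\varepsilon N}$. Integrating the triangle inequality against their minimum gives, for every estimator $g$,

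$$\mathbb E_+|g-F(r^+)|+\mathbb E_-|g-F(r^-)|\ge2(1-\mathrm{TV})\operatorname{gap}(\theta).\qquad∎$$

### A.2 Proof of Theorem 1

Lemma A.1(i) gives $\mathbb E\Phi(\ell)=\Phi(\pi\odot r)$. Since $\Phi_i$ is affine in coordinate $i$, moving that coordinate from $\pi_ir_i$ to $r_i$ yields the decomposition and the slope.

(a) For a monotone learner, each marginal contribution of $i$ is nondecreasing in $y_i$, strictly so at $S=\emptyset$. Hence $a_i>0$. Pairing the coalitions in $\Phi_i$ and $\Phi_j$ gives the standard identity

$$\Phi_i(y)-\Phi_j(y)=\sum_{S\not\ni i,j}\frac{|S|!\,(N-2-|S|)!}{(N-1)!}\big[U(S\cup i,y)-U(S\cup j,y)\big].$$

For interchangeable points, the bracket equals

$$(y_i-y_j)\big[U(S\cup i,y^{i\to1})-U(S\cup i,y^{i\to0})\big].$$

The second factor depends only on $y_S$, is nonnegative, and is positive for $S=\emptyset$. So $\Phi_i(z)-\Phi_j(z)$ is a positive multiple of $z_i-z_j$ on $[0,1]^N$. Compare $z=r$ with $z=\pi\odot r$.

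(b) The criterion restates the decomposition. Under the hypothesis, $\Phi_i$ is nonincreasing on $[0,1]^N$ in each coordinate $j\ne i$. Since $\pi_jr_j\le r_j$, we get $C_i\ge0$.

(c) Combine Lemma A.1(i) with (1).

(d) With $w=\pi$, part (c) makes $\Phi(v)$ unbiased for every relevance vector. At $r=\hat m$ we have $\operatorname{Var}v_j=r_j(1-r_j)/\pi_j$, so $\operatorname{Var}\Phi(v)=\mathcal V_\pi(\Phi,r)$. By Lemma A.1(ii), no unbiased estimator has smaller variance. ∎

### A.3 Proof of Theorem 2

*Upper bounds.* Fix a coordinate and drop its index. Write $m=\hat m$, $a=\pi/w$ and $z=\mathbb Ev=m+a(r-m)$. We have

$$\mathbb E(y-m)^2=m(1-m)+(r-m)(1-2m),$$

$$z(1-z)=m(1-m)+(z-m)(1-2m)-(z-m)^2.$$

Substituting into $w\operatorname{Var}v=a\,\mathbb E(y-m)^2-w(z-m)^2$ gives

$$w\operatorname{Var}v=z(1-z)-(1-a)m(1-m)+(1-w)(z-m)^2.\tag{5}$$

In both (a) and (b), $0\le a\le1$. Hence $z$ lies between $m$ and $r$, and $|z-r|\le(1-a)\Delta$.

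In (a), $1-a\le1-\frac{1-\delta}{1+\delta}\le2\delta$. Also $z\in[\Delta,1-\Delta]$ and $\Delta\le\frac14$, so $z(1-z)\ge3\Delta^2\ge3(z-m)^2$. By (5), $\operatorname{Var}v\le z(1-z)/(\frac34\hat\pi)$.

In (b), $1-a\le2\delta+\kappa$ and $a(1+\kappa)\le1$. Thus

$$(z-m)^2\le a\kappa\,m(1-m)\le(1-a)m(1-m),$$

and (5) gives $\operatorname{Var}v\le z(1-z)/\hat\pi$.

Return to vectors, and let $p=\frac34\hat\pi$ in (a) and $p=\hat\pi$ in (b). Since $z\in B$, Lemma A.1(i) gives

$$\mathbb E\|h_p(v)-F(z)\|^2\le\|h_p(z)-F(z)\|^2+\mathcal V_p(h_p,z)\le V(p)^2.$$

Finally, $\|F(z)-F(r)\|$ is at most $\omega(2\delta)$ in (a) and $\omega(2\delta+\kappa)$ in (b). The triangle inequality proves both parts.

*Lower bounds.* Averaging over an estimator's own randomness cannot increase its error, so let $g$ be a function of the log, with mean function $h$ under propensities $p$. By Lemma A.1(ii), its squared error at $z$ is at least $\|h(z)-F(z)\|^2+\mathcal V_p(h,z)$. The maximum of this over $B$ is at least $V(p)^2$.

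If $\delta=0$, then $\omega(2\delta)=0$. Otherwise let $z,z'$ attain $\omega(2\delta)$. Then $u=(z'-z)/(2\delta)$ has $\|u\|_\infty\le\Delta$, and Lemma A.2(i) applies with $\Delta'=2\Delta$.

Inserting a midpoint shows that $\omega(4\delta)\le2\omega(2\delta)$. So for $\kappa\le2\delta$, the bound in (b) is at most $V(\hat\pi)+2\omega(2\delta)\le5\mathcal R(2\Delta,\delta)$. ∎

### A.4 Proof of Theorem 3

Take $w=(1+\delta)\hat\pi$ and $z=\mathbb Ev$. As in Appendix A.3, $0\le1-\pi_j/w_j\le2\delta$, so

$$v\in J^N,\qquad z\in B,\qquad\|z-r\|_\infty\le2\delta\Delta,\qquad\operatorname{Var}v_j\le\pi_j/w_j^2\le1/\varepsilon.\tag{6}$$

For $|S|=k$, let $\tilde X_S$ be the sum over $i\in S\cap G$ of the holomorphic extensions of the marginal contributions. It agrees with $X_S$ on binary labels and is bounded by $\beta(1+c)\le2\beta$. Cauchy's estimate with radius $ck$ gives $|\partial_j\tilde X_S|\le2\beta/(ck)$ on $J^S$. Flipping one label therefore changes $X_S$ by at most $2\beta/(ck)$, which implies

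$$|f_k(z)-f_k(r)|\le\frac{4\beta\delta\Delta}{c},\qquad\operatorname{Var}_{y\sim\mathrm{Bern}(z)}X_S(y)\le\frac{\beta^2}{c^2k}.\tag{7}$$

*Correction operators.* Define

$$\mathcal D_jg(x)=x_j\,g(x^{j\to1})+(1-x_j)\,g(x^{j\to0})-g(x),\qquad\mathcal D_T=\prod_{j\in T}\mathcal D_j.$$

The Hermite–Genocchi formula for the error of linear interpolation states that

$$\mathcal D_jg(x)=\tfrac12x_j(1-x_j)\,\mathbb E\big[(\partial_j^2g)(x^{j\to\tau+\tau'x_j})\big],$$

where $(\tau,\tau')$ is uniform on $\{\tau,\tau'\ge0,\ \tau+\tau'\le1\}$. On $J$ we have $|x_j(1-x_j)|\le\varepsilon^{-2}$ and $|1-2x_j|\le2\varepsilon^{-2}$.

Let $T\subseteq S$ have size $l$. Apply the formula in each coordinate of $T$, and then Cauchy's estimate with radius $ck/(2l)$ in each. This uses half of the $\ell_1$ radius $ck$. The other half bounds one further derivative at a cost of $2/(ck)$. On $J^S$ we obtain

$$|\mathcal D_T\tilde X_S|\le M_l:=2\beta\Big(\frac{2l}{c\varepsilon k}\Big)^{2l},\qquad|\partial_j\mathcal D_T\tilde X_S|\le M_l\Big(\frac2{ck}+2\cdot\mathbb 1[j\in T]\Big),\tag{8}$$

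with $M_0=2\beta$. Put $\alpha=12/(c\varepsilon)^2$. Since $\binom kl\le(3k/l)^l$,

$$\binom klM_l\le2\beta\Big(\frac{\alpha l}{k}\Big)^l.\tag{9}$$

*The estimator.* Let $L=\lceil\ln N\rceil$ and $k_0=3\alpha L$. Choose $N_0$ so that $k_0\le\nu\varepsilon N$ for all $N\ge N_0$. For $k>k_0$, let $d=d(k)$ be the least positive integer with $(\alpha d/k)^d\le1/N$. Then $d\le L$. Define

$$Y_S=\begin{cases}X_S,&k\le k_0,\\ \sum_{T\subseteq S,\,|T|<d}\mathcal D_T\tilde X_S,&k>k_0,\end{cases}\qquad\hat f_k=\mathbb E_{|S|=k}Y_S(v),\qquad\hat s_G=\sum_{k=1}^N\frac{\hat f_k}k.$$

*Small coalitions.* For $k\le k_0$, $\hat f_k=f_k(v)$ has mean $f_k(z)$. By (4), (7) and Lemma A.1(iii), its variance is at most $\beta^2/(c^2\nu\varepsilon N)$.

*Large coalitions: variance.* For $l<d$, the right side of (9) is at most $2\beta3^{-l}$. A fraction $l/k$ of the sets $T$ of size $l$ contain a given $j\in S$. So (8) gives $|Y_S|\le3\beta$ and

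$$|\partial_jY_S|\le\frac{4\beta}{ck}\sum_{l\ge0}(1+l)3^{-l}=\frac{9\beta}{ck}.$$

As $j\in S$ with probability $k/N$, $\hat f_k$ is $9\beta/(cN)$-Lipschitz in each $v_j$. Efron–Stein bounds its standard deviation by $9\beta/(c\sqrt{\varepsilon N})$.

*Large coalitions: bias.* Let $P_j$ and $Q_j$ integrate coordinate $j$ against the laws of $v_j$ and $\mathrm{Bern}(z_j)$, respectively. Then $P_j\mathcal D_j=Q_j-P_j$. Consider the polynomial

$$\varphi(u)=\prod_{j\in S}\big((1-u)P_j+uQ_j\big)\tilde X_S.$$

We have $\varphi(1)=X_S(z)$, and $\mathbb EY_S(v)=\sum_{l<d}\varphi^{(l)}(0)/l!$. For $u\in[0,1]$, the quantity $\varphi^{(d)}(u)/d!$ is a sum over $|T|=d$ of integrals of $\mathcal D_T\tilde X_S$ against probability measures. Taylor's theorem and (9) give $|\mathbb EY_S(v)-X_S(z)|\le2\beta/N$.

*Cost.* One evaluation of $\tilde X_S$ takes at most $k+1$ evaluations of $U$. For $k\le k_0$, computing $Y_S(v)$ takes at most $2^{k_0}$ evaluations of $\tilde X_S$, and $|Y_S(v)|\le\beta(2/\varepsilon)^{k_0}$. For $k>k_0$ and $1\le l<d$, minimality of $d$ gives $\binom kl\le(3\alpha)^lN$. Computing $Y_S(v)$ then takes at most

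$$\sum_{l<d}3^l\binom kl\le LN(9\alpha)^L$$

evaluations. Both the cost of $Y_S(v)$ and the ratio $|Y_S(v)|/\beta$ are thus polynomial in $N$. Averaging over polynomially many sampled coalitions approximates each $\hat f_k$ with error at most $\beta/N$.

Adding these terms, each $f_k(r)$ is estimated with error at most

$$\frac{4\beta\delta\Delta}{c}+\frac{9\beta}{c\sqrt{\nu\varepsilon N}}+\frac{3\beta}N.$$

Summing with the weights $1/k$ in (3) proves the upper bound.

*Lower bound.* Let $U(S,y)$ be $\beta\varepsilon/4$ times the mean label of $S$, with $U(\emptyset,y)=0$. For $k\ge2$, the marginal contribution is $\beta\varepsilon/(4k)$ times the difference between label $i$ and the mean label of $S\setminus i$. On the complex domain, this difference has modulus at most $2/\varepsilon+2c+|\zeta_i|\le4(1+|\zeta_i|)/\varepsilon$. The same bound holds for the single label when $k=1$. So the learner is $(\beta,c)$-analytic, and

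$$\Phi_i(z)=\frac{\beta\varepsilon}{4N}\Big[H_Nz_i-\frac{H_N-1}{N-1}\sum_{j\ne i}z_j\Big].$$

Let $\sigma$ equal $1$ on $G$, $-1$ on $|G|$ other points, and $0$ elsewhere. In direction $u=\sigma$ we get $\operatorname{gap}(\theta)\ge\gamma\beta\varepsilon H_N\theta/4$. Apply Lemma A.2(ii) with $\theta=\min(\Delta,1/(6\sqrt{\varepsilon N}))$. ∎

### A.5 Proof of Theorem 4

*Upper bound.* Use either the vector $v$ of (6), with $\varsigma=1/\varepsilon$ and $\bar b=2\delta\Delta$, or the constant vector $v=\hat m$, with $\varsigma=0$ and $\bar b=\Delta$. In both cases $z=\mathbb Ev\in B$, $\operatorname{Var}v_j\le\varsigma$ and $\|z-r\|_\infty\le\bar b$. At least one choice has $\varsigma+N\bar b^2\le4\Lambda$. With that choice, define

$$n=\frac{\nu N}{4\Lambda},\qquad\hat s_G=\sum_{k\le n}\frac{f_k(v)}k.$$

Stability gives $|X_S(y)|\le\beta|S\cap G|/k\le\beta$ on binary labels. Hence, on $[0,1]^N$, we have $|f_k|\le\gamma\beta$, and Lemma A.1(iii) gives $\mathcal V_{k/N}(f_k,\cdot)\le\gamma\beta^2$. The omitted sizes $k>n$ contribute at most $\gamma\beta(1+\ln(N/n))$.

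Fix $k\le n$. Put $t=k/N$, $x=t\varsigma/\nu$ and $x'=k\bar b^2/\nu$, so that $x+x'\le k/n\le1$. By (4), $\operatorname{Var}f_k(v)\le x\gamma\beta^2$. Expanding $f_k$ at $r$ and applying Cauchy–Schwarz gives

$$(f_k(z)-f_k(r))^2\le\mathcal V_t(f_k,r)\Big[\prod_j\Big(1+\frac{t(z_j-r_j)^2}{r_j(1-r_j)}\Big)-1\Big]\le\gamma\beta^2(\exp x'-1)\le2x'\gamma\beta^2.$$

So $f_k(v)$ estimates $f_k(r)$ with error at most $\beta\sqrt{2\gamma k/n}$. Since $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, the retained sizes contribute at most $2\beta\sqrt{2\gamma}$. The upper bound follows from $\gamma+2\sqrt{2\gamma}\le4\sqrt\gamma$.

*A stable learner.* Take $\sigma$ from Appendix A.4. For $|S|=k\ge1$, put

$$A=\sum_{j\in S}\sigma_j,\qquad W=\sum_{j\in S}(2y_j-1),\qquad Z_k=k+2k^{3/4},$$

and define

$$U(S,y)=\beta\,\frac{\operatorname{sign}(AW)\min(|A|,|W|,k^{3/4})}{Z_k},\qquad U(\emptyset,y)=0.$$

The numerator is $\frac12(|A+W|-|A-W|)$ clipped to $[-k^{3/4},k^{3/4}]$. It is $1$-Lipschitz in $(A,W,k^{3/4})$ for the sup norm, so adding a point changes it by at most $1$. Because $Z_k/k$ decreases,

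$$0\le\frac1{Z_k}-\frac1{Z_{k+1}}\le\frac1{kZ_{k+1}}.\tag{10}$$

Adding a point therefore changes $U$ by at most $\beta(1+k^{-1/4})/Z_{k+1}\le\beta/(k+1)$. Singletons have $|U|\le\beta/3$. The learner is thus $\beta$-stable.

*Its value.* Below, $C$ denotes absolute constants. We claim that for $0<\theta\le\frac12$,

$$\Phi_G\big((\tfrac12+\theta)\mathbf 1\big)=-\Phi_G\big((\tfrac12-\theta)\mathbf 1\big)\ge\gamma\beta\big(\ln(N\theta^2)-C\big).\tag{11}$$

The equality holds because $U$ is odd under $y\mapsto\mathbf 1-y$. For the inequality, fix $i\in G$. Let $\mu_k$ be its mean marginal contribution to a uniform $k$-subset of the other points, when all relevances equal $\frac12+\theta$. Put $k_1=\lceil4/\theta^2\rceil\ge16$.

Suppose first that $k<k_1$. The marginal contribution is bounded by $\beta/(k+1)$, depends on $k+1$ labels, and has mean zero at $\theta=0$. Pinsker gives $|\mu_k|\le2\sqrt2\,\beta\theta/\sqrt{k+1}$. Hence $\sum_{k<k_1}|\mu_k|\le C\beta$.

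Now suppose that $k\ge k_1$, and put $M=\min(k^{3/4},\theta k)\ge8$. On the event $\{|A|\le M/2,\ W\ge\frac32\theta k\}$, the numerator equals $A$ before $i$ is added and $A+1$ afterwards. By (10), the marginal contribution is then at least

$$\frac{\beta(1-k^{-1/4})}{Z_{k+1}}\ge\frac{\beta(1-3k^{-1/4})}{k+1}.$$

Over ordered pairs of distinct points other than $i$, $\sum\sigma_j\sigma_{j'}=1-(2|G|-1)\le0$. Hence $\mathbb EA^2\le k$. Also $\mathbb EW=2\theta k$ and $\operatorname{Var}W\le k$. By Chebyshev's inequality, the event fails with probability at most $4k^{-1/2}+8/(\theta^2k)$. When it fails, the marginal contribution is still at least $-\beta/(k+1)$. Therefore

$$\mu_k\ge\frac\beta{k+1}\Big(1-3k^{-1/4}-8k^{-1/2}-\frac{16}{\theta^2k}\Big).$$

The subtracted terms sum to at most $C\beta$ over $k\ge k_1$. Moreover,

$$\sum_{k_1\le k<N}\frac1{k+1}\ge\ln\frac{N+1}{k_1+1}\ge\ln\frac{N\theta^2}5,$$

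which also holds when the sum is empty. Since $\Phi_i=\frac1N\sum_k\mu_k$, summing over $i\in G$ proves (11).

*Lower bound.* The bound is trivial when $\ln\Lambda<3$, so assume $\ln\Lambda\ge3$. Apply Lemma A.2(ii) with $u=\mathbf 1$. If $N\delta^2\Delta^2\ge\Lambda/2$, then (11) gives $\operatorname{gap}(\delta\Delta/2)\ge\gamma\beta(\ln\Lambda-C)$.

Otherwise $1/\varepsilon\ge\Lambda/2$. Take $\theta^2=\Lambda/(2N\ln^2\Lambda)$. Then $\theta\le\Delta$ and $\theta\sqrt{\varepsilon N}\le1/\ln\Lambda$, so

$$\mathcal R(\Delta,\delta)\ge\Big(1-\frac3{\ln\Lambda}\Big)\gamma\beta(\ln\Lambda-2\ln\ln\Lambda-C)\ge\gamma\beta(\ln\Lambda-2\ln\ln\Lambda-C-3).\qquad∎$$

For the remark on naive valuation, take $r\equiv\frac34$ and $\pi\equiv\frac13$. By (11), the oracle value is at least $\gamma\beta(\ln N-C)$, and the expected naive value is its negative.

### A.6 Logistic regression is analytic

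Let all training and query features have norm at most $1$. For $|S|=k\ge1$, let $\vartheta_S(z)$ minimize

$$\frac1k\sum_{j\in S}\big[\ln(1+\exp(\vartheta\cdot x_j))-z_j\,\vartheta\cdot x_j\big]+\frac\lambda2\|\vartheta\|^2,$$

and put $\vartheta_\emptyset=0$. The utility is minus the mean log loss on the queries. With $\psi$ the sigmoid, the minimizer solves $\Gamma_S(\vartheta)=\mu_S$, where

$$\Gamma_S(\vartheta)=\frac1k\sum_{j\in S}\psi(\vartheta\cdot x_j)x_j+\lambda\vartheta,\qquad\mu_S=\frac1k\sum_{j\in S}z_jx_j.$$

For $|\operatorname{Im}u|\le1$ we have $|\psi(u)|\le1$, and $\psi'(u)=1/(2+2\cosh u)$ has positive real part. So on the convex tube $\|\operatorname{Im}\vartheta\|\le1$, the Jacobian of $\Gamma_S$ has Hermitian part at least $\lambda I$. It follows that $\Gamma_S$ is an open map there and that

$$\|\Gamma_S(\vartheta)-\Gamma_S(\vartheta')\|\ge\lambda\|\vartheta-\vartheta'\|.$$

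The image of the complex unit ball around a real point therefore contains the open ball of radius $\lambda$ around the image of that point. By strong convexity, $\Gamma_S$ maps the real vectors onto the real vectors. Hence $\Gamma_S^{-1}$ is holomorphic on $\|\operatorname{Im}\mu\|<\lambda$.

Take labels $z+\zeta$ with $z\in J^S$ and $\|\zeta\|_1\le ck$, where $c=\min(1,\lambda/4)$. For $k\ge2$, both $\mu_S$ and $\mu_{S\setminus i}$ have imaginary part of norm at most $2c<\lambda$. On the tube,

$$\|\Gamma_S-\Gamma_{S\setminus i}\|\le\frac2k,\qquad\|\mu_S-\mu_{S\setminus i}\|\le\frac{2/\varepsilon+2c+|\zeta_i|}k.$$

Consequently $\lambda\|\vartheta_S-\vartheta_{S\setminus i}\|\le(6/\varepsilon+|\zeta_i|)/k$. For $k=1$, the same bound follows from $\lambda\|\vartheta_S\|\le\|\mu_S-\Gamma_S(0)\|$. The query loss is holomorphic and $2$-Lipschitz on the tube, so the learner is $(\beta,c)$-analytic with $\beta=12/(\lambda\varepsilon)$. ∎
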